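\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}_N}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Sharp Thresholds for Detecting Weakly Broken Time-Reversal Symmetry
from Random-Matrix Levels and Conductance Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weakest violation of time-reversal symmetry that any statistical test can detect is determined for the Gaussian orthogonal--unitary transition ensemble, coupled to a fixed set of leads by Gaussian channel vectors. The data are the exact positions and widths of all $N$ resonances, and the transition parameter $\lambda$ tends to zero. If the narrowest lead has one channel, the threshold is $\lambda\sim N^{-1}$, and in a two-lead dot the smallest conductance peak alone attains it. The threshold is $(N\log N)^{-1/2}$ for two channels, and $N^{-1/2}$ for three or more channels or for the levels alone. For the levels alone, and for one-channel leads, we also find the asymptotically optimal test and its limiting error. The one-channel limit is unchanged when the real part of the Hamiltonian is a Wigner matrix with smooth sub-Gaussian entries.
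\end{abstract}
\maketitle

A chaotic quantum dot behind tunnel barriers shows a long sequence of isolated resonances, and so does a compound nucleus. Their positions and widths fluctuate as random matrix theory predicts, and both change their statistics when time-reversal symmetry is broken. It was proposed long ago to use this change as a detector \cite{Wigner,RMM}, and French, Kota, Pandey and Tomsovic bounded the symmetry-violating part of the nuclear interaction in this way \cite{FKPT}. The level correlations in the crossover were found by Pandey and Mehta \cite{PM}, and the law of one wavefunction in Refs.~\cite{single}. For recent rigorous work on the levels see Refs.~\cite{recent}. Alhassid, Hormuzdiar and Whelan \cite{AHW} obtained the width and conductance peak distributions for leads with any number of correlated channels. They did so by conditioning on the axis ratio $r$ of the ellipse that the components of an eigenvector fill in the complex plane. In their billiard calculation the transition parameter was fitted to the spectrum. Kanzieper and Freilikher \cite{KF} observed that an arbitrarily weak field removes the divergence of the peak distribution at zero height.

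These results concern particular statistics. They do not say how weak a violation can be detected by the best possible use of a sequence of resonances, or whether the levels or the peaks carry more information. That depends on the joint law of the whole sequence, in which eigenvalues and eigenvectors are not independent. In this letter we answer both questions for the complete spectrum of the transition ensemble.

The ensemble is
\begin{equation}
H=S+i\lambda A ,
\end{equation}
where $S$ is real symmetric, $A$ is real antisymmetric, and both are $N\times N$. Their independent entries are centered Gaussians. The variance of $S_{jk}$ is $a^2(1+\delta_{jk})$ with $a^2=N/\pi^2$, and that of $A_{jk}$, $j<k$, is one. The mean spacing at the band center is one, so $\lambda$ is the transition parameter of Ref.~\cite{AHW}. The eigenvalues are $E_1<\dots<E_N$, with normalized eigenvectors $\psi_j$.

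Each lead has a fixed number of channels and a fixed real positive definite correlation matrix $M$. Its channel vectors $\phi_c\in\mathbb{R}^N$ are centered Gaussian, with $\E\,\phi_{c\mu}\phi_{c'\mu'}=M_{cc'}\delta_{\mu\mu'}$. They are independent of $H$ and of the other leads, and are not observed. (Fixed vectors would impose exact sum rules on the $N$ widths, an artifact of the finite matrix.) The width for decay into the lead, and the peak height of a dot with two leads \cite{Been}, are
\begin{equation}
\Gamma_j=\sum_c|\phi_c^T\psi_j|^2,\qquad
g_j=\frac{2}{\bar\Gamma}\,\frac{\Gamma_j^l\Gamma_j^r}{\Gamma_j^l+\Gamma_j^r},
\end{equation}
where $\bar\Gamma$ is the mean total width.

The data consist of all the $E_j$ and all the $\Gamma_j$ of every lead. Let $\TV$ be the total variation distance between the laws of the data at $\lambda$ and at $0$. Then $1-\TV$ is the smallest sum of the two error probabilities that any test can achieve. Let $\Lambda$ be the least number of channels in a lead, with $\Lambda=\infty$ if only the levels are observed.

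\medskip\noindent
\textbf{Theorem 1.} \emph{Let $N\to\infty$ and $\lambda\to0$, and put}
\begin{equation}
\epsilon_N=\begin{cases}
N\lambda, & \Lambda=1,\\
N\lambda^2\log N, & \Lambda=2,\\
N\lambda^2, & 3\le\Lambda\le\infty .
\end{cases}
\end{equation}
\emph{Then $\TV\to0$ if $\epsilon_N\to0$, and $\TV\to1$ if $\epsilon_N\to\infty$. If there are two leads, $\Lambda=1$ and $N^{-1}\ll\lambda\ll(\log N)^{-2}$, then a test that uses only $\min_jg_j$ has both error probabilities tending to zero.}

\medskip\noindent
\textbf{Theorem 2.} \emph{Fix $0<t<\infty$ and consider either of the following cases.}

\emph{(a) Only the levels are observed and $N\lambda^2\to t$. Put}
\begin{equation}
u_j=\frac{E_{j+1}-E_j}{\sqrt8\,\lambda},\qquad
\mathcal L_N=e^{\pi^2t/4}\prod_j\erf(u_j),\qquad
\theta(du)=\pi^2t\,u\,du .
\end{equation}

\emph{(b) There are $n\ge1$ leads, each with one channel and $M=1$, and $N\lambda\to t$. For each lead put}
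\begin{equation}
\sigma_j^2=\sum_{k\ne j}\frac{\Gamma_k}{(E_j-E_k)^2},\qquad
u_j=\frac{\sqrt{\Gamma_j}}{\lambda\sigma_j},
\end{equation}
\emph{and let}
\begin{equation}
\mathcal L_N=\prod_{\rm leads}\prod_jf(u_j),\qquad
f(u)=\sqrt{\frac\pi2}\,u\,e^{-u^2/4}I_0\!\left(\frac{u^2}4\right),\qquad
\theta(du)=\frac{16}{9}\,nt\,du .
\end{equation}

\emph{In both cases the likelihood ratio of the data differs from $\mathcal L_N$ by a term that tends to zero in probability when the symmetry is conserved. Moreover}
\begin{equation}
\TV\to\tfrac12\,\E|L-1| ,
\end{equation}
\emph{where $L$ is the expression $\mathcal L_N$ with the $u_j$ replaced by the points of a Poisson process of intensity $\theta$ on $(0,\infty)$.}

\medskip\noindent
\textbf{Theorem 3.} \emph{Keep $A$ and the channel vectors Gaussian. Let the variables $S_{jk}/(a\sqrt{1+\delta_{jk}})$, $j\le k$, be independent and sub-Gaussian, with mean zero, variance one and a fixed density $e^{-U}$, where $U\in C^2(\mathbb{R})$ and $U''$ is bounded. Then Theorem 2(b) holds unchanged. For the levels alone, $\TV\to0$ whenever $\lambda\le N^{-1/2-\delta}$ with fixed $\delta>0$.}
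\medskip

The mechanism behind these results is as follows. A weak imaginary part is visible mainly where a real quantity happens to be almost zero. A level spacing is of order $\lambda$ with probability about $\lambda^2$. The real part of a $\Lambda$-channel amplitude is as small as its imaginary part with probability about $r^\Lambda$. Typically $r\sim\lambda$, but close levels give $r/\lambda$ an inverse-square tail, and this produces the three cases of Theorem 1. Most of the work lies in proving that the rest of the data carries no further information.

We write $O_P$ and $o_P$ for bounds in probability, $C$ and $c$ for constants independent of $N$, and $Z_j$ for the $j$th column of a matrix $Z$. Diagonalize $S=ODO^T$, with $D_1<\dots<D_N$ and gaps $s_j=D_{j+1}-D_j$. The laws of $A$ and of the channel vectors are orthogonally invariant. We may therefore replace $H$ by $D+i\lambda A$, with $A$ and the channel vectors independent of $(O,D)$. The matrix $S$ is Gaussian until the proof of Theorem 3.

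We use three published facts. The first is due to Feng, Tian and Wei \cite{FTW}. Let $Z^{(k)}$ be the integral over $\mathbb{R}^{N-k}$ of $\prod_{i<j}|x_i-x_j|^{q_iq_j}e^{-\sum q_ix_i^2/2}$, where $k$ of the charges $q_i$ equal two and the others equal one. Then $Z^{(k)}=4^{-k}Z^{(0)}$. Also, the points $\sqrt N s_j$ converge to a Poisson process of intensity $(\pi^2/8)u\,du$.

Second, near the energy $Nx/\pi$, $|x|<2$, the levels converge to the orthogonal sine process of density $\varrho(x)=\sqrt{1-x^2/4}$ \cite{Mehta}. This holds also for the matrices of Theorem 3 \cite{BEYY}. The limit process is ergodic, since its cluster functions decay. At unit density its spacing density is asymptotic to $\pi^2s/6$ as $s\to0$. Let $\langle\cdot\rangle$ be the average over its gaps $\hat s$, at unit density and seen from a typical level. For a bounded continuous function $F$ of finitely many gaps,
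\begin{equation}\label{lln}
\frac1N\sum_jF(s_{j-m},\dots,s_{j+m})\to
\int_{-2}^2\frac{\varrho(x)}{\pi}\,\big\langle F(\hat s/\varrho(x))\big\rangle\,dx
\end{equation}
in probability. To see this, write the sum as an average over energy windows of large fixed length. For $F\ge0$, local convergence and the ergodic theorem give the lower bound. The same bound for $\sup F-F$ gives the upper bound.

Third, for independent standard Gaussians $z_k$ and levels $\hat E_k$ of that process, the variable $\hat\sigma^2=\sum_{k\neq0}z_k^2/(\hat E_k-\hat E_0)^2$ has the law of $\pi^2/(2\zeta)$, where $\zeta>0$ has density $(1+2\zeta)e^{-\zeta}/3$ \cite{SMKZ}. This is also the small-$\lambda$ law of $r^2/\lambda^2$ given by the $r$-distribution of Ref.~\cite{AHW}. It yields $\langle\hat\sigma\rangle=\sqrt2\,\pi^{3/2}/3$, which we need only for the numerical value $16/9$.

We begin with the small gaps. Put $\nu=\pi^2N/8$ and $[\varphi]=\int_0^\infty\varphi(u)\,u\,du$.

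\medskip\noindent
\textbf{Lemma 1.} \emph{For $\varphi\ge0$ we have $\E\sum_j\varphi(s_j)\le\nu[\varphi]$. If the support of $\varphi=\varphi_N$ shrinks to zero and $[\varphi^2]=o(N[\varphi]^2)$, then $\sum_j\varphi(s_j)=(1+o_P(1))\nu[\varphi]$.}

\emph{Proof.} Two consecutive levels at $c\pm u/2$ contribute the factor
\[
u\,e^{-(c^2+u^2/4)/2a^2}\prod_k\big((D_k-c)^2-u^2/4\big)_+
\]
to the joint density, where $k$ runs over the other levels. If $\mu(u)\,du$ is the mean number of gaps in $du$, then $\mu(u)/u$ is therefore nonincreasing. Its value at zero is $N(N-1)Z^{(1)}/(2a^2Z^{(0)})\le\nu$. This proves the first claim.

Now collapse two disjoint pairs to their midpoints. The product of the four distances between the pairs can only increase, by the arithmetic--geometric mean inequality. The value of $Z^{(2)}$ then bounds the mean density of pairs of gaps $(s_j,s_k)=(u,u')$ with $|j-k|\ge2$ by $\nu^2uu'$. Hence the second moment of $\sum\varphi(s_j)$ is at most $3\nu[\varphi^2]+\nu^2[\varphi]^2$.

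By (\ref{lln}) and $\int\varrho^3dx=3\pi/4$, the ratio of $\int_0^v\mu$ to $\nu v^2/2$ tends to one when first $N\to\infty$ and then $v\to0$. Monotonicity forces $\mu(u)=(1+o(1))\nu u$ on the support of $\varphi$. Chebyshev's inequality completes the proof. $\square$
\medskip

In particular $\Prob(\min s_j\le\delta N^{-1/2})\le C\delta^2$. Taking first moments outside this event, and treating gaps larger than one trivially, we get
\begin{equation}\label{gaps}
\E\sum_j s_j^{-3/2}\le CN,\qquad
\sum_j s_j^{-2}=O_P(N\log N),\qquad
\sum_j s_j^{-5/2}=O_P(N^{5/4}).
\end{equation}
(The first bound needs no exceptional event.) Define
\[
d_{jk}=|D_j-D_k|,\qquad w_j=\sum_{k\ne j}d_{jk}^{-1},\qquad
q_j^{(m)}=\Big(\sum_{|k-j|>m}d_{jk}^{-2}\Big)^{1/2},\qquad q_j=q_j^{(0)}.
\]
The harmonic mean inequality gives $d_{j,j+k}^{-1}\le k^{-2}\sum_{0\le i<k}s_{j+i}^{-1}$. Hence
\[
w_j\le C\sum_i\frac{s_i^{-1}}{1+|i-j|},\qquad
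q_j^{(m)}\le C\sum_i\frac{s_i^{-1}}{(1+m+|i-j|)^{3/2}} .
\]
Young's convolution inequality and (\ref{gaps}) now give
\begin{align}
&\E\sum_j q_j^{(m)}\le \frac{CN}{\sqrt{1+m}},&&\E\sum_j q_j^{3/2}\le CN,&&\sum_j q_j^2=O_P(N\log N),\label{q}\\
&\E\sum_j w_j\le CN\log N,&&\sum_j w_j^2=O_P(N\log^3N),&&\sum_j w_j^3=O_P(N^{3/2}).\label{w}
\end{align}
For the last bound the kernel is taken in $\ell^{15/14}$ and $s^{-1}$ in $\ell^{5/2}$.

\medskip
\emph{Proof of Theorems 1 and 2 for the levels alone.} We use the Pandey--Mehta density \cite{PM} in its interpretation by noncolliding paths \cite{KT}. Write $H$ as a GOE matrix of scale $a_0=\sqrt{a^2-\lambda^2}$ plus an independent GUE matrix with diagonal variance $2\lambda^2$. Given the ordered eigenvalues $y$ of the first term, the Harish-Chandra--Itzykson--Zuber formula gives $E$ the density
\[
\frac{\Delta(E)}{\Delta(y)}\det[k(E_j-y_l)] .
\]
Here $\Delta$ is the Vandermonde determinant and $k$ is the Gaussian density of variance $2\lambda^2$. The density of $y$ is proportional to $a_0^{-N(N+1)/2}\Delta(y)e^{-|y|^2/4a_0^2}$. Completing the square in each $y_l$ and applying the Karlin--McGregor formula, we find the likelihood ratio
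\begin{equation}
\frac{p_\lambda(E)}{p_0(E)}=C_N\,h(E),\qquad
C_N=\Big(\frac a{a_0}\Big)^{N(N-1)/2}=\exp\Big[(1+o(1))\frac{\pi^2}4N\lambda^2\Big].
\end{equation}
Here $h(E)$ is the probability that independent Brownian motions started at the $E_j$ do not collide before their variance reaches $2\lambda^2a^2/a_0^2$.

The motions of different gaps have nonpositive covariances. By Slepian's inequality, $h$ is at most the product of the survival probabilities of the separate gaps. Since $a>a_0$,
\begin{equation}\label{dom}
\frac{p_\lambda(E)}{p_0(E)}\le C_N\prod_j\erf\Big(\frac{E_{j+1}-E_j}{\sqrt8\,\lambda}\Big)\le C_N .
\end{equation}
Thus $\TV\le1-1/C_N$, which tends to zero with $N\lambda^2$.

If $N\lambda^2\to t$, the middle expression in (\ref{dom}) is bounded. Under $p_0$ it converges in law to $L$, by the Poisson limit of the gaps and by Lemma 1, which controls the factors with large $u_j$. Since $[1-\erf]=1/4$, we have $\E L=1$. The left side of (\ref{dom}) also has mean one, so the difference of the two tends to zero in $L^1(p_0)$. This proves Theorem 2(a).

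If $N\lambda^2\to\infty$, choose a bounded, compactly supported $\varphi$ with $0\le\varphi\le-\log\erf$ and $[\varphi]>1/4$. This is possible because $-\log\erf>1-\erf$. By Lemma 1,
\[
\sum_j\varphi\big(s_j/\sqrt8\lambda\big)=(1+o_P(1))\,\pi^2N\lambda^2[\varphi] .
\]
So the likelihood ratio tends to zero in probability under $p_0$, and $\TV\to1$. $\square$
\medskip

To treat the widths we need a perturbation estimate that tolerates the smallest gaps. Put $X_{jj}=0$ and
\begin{equation}
X_{kj}=\frac{\lambda A_{kj}}{D_j-D_k},\qquad
\beta_j^2=\lambda^2w_j\sum_{k\ne j}\frac{A_{kj}^2}{d_{jk}}
+\lambda^2\sum_{k,l\ne j}\frac{A_{kl}^2}{d_{jk}d_{jl}} .
\end{equation}
Then $\|X_j\|\le\beta_j$ and $\E(\|X_j\|^2\,|\,D)=\lambda^2q_j^2$. Jensen's inequality gives $\E(\beta_j^k\,|\,D)\le C_k(\lambda w_j)^k$. Hence, by (\ref{w}),
\begin{equation}\label{beta}
\sum_j\beta_j^2=O_P(N\lambda^2\log^3N),\qquad
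\sum_j\beta_j^3=O_P\big((N\lambda^2)^{3/2}\big).
\end{equation}
Call $j$ good if $\beta_j\le\beta_0$, where $\beta_0\le1/4$ is a small absolute constant.

\medskip\noindent
\textbf{Lemma 2.} \emph{If $j$ is good, $D+i\lambda A$ has an eigenvalue $\tilde E_j$ and a corresponding unit eigenvector $V_j$ such that $V_{jj}\ge1/2$ is real and}
\begin{equation}\label{pert}
|\tilde E_j-D_j|\le4\beta_j^2/w_j,\qquad
V_j=e_j+iX_j+Y_j,\qquad\|Y_j\|\le C\beta_j^2 .
\end{equation}

\emph{Proof.} Let $D'$ and $A'$ be the minors with the index $j$ removed. Put $b=(A_{kj})_{k\ne j}$, $d={\rm diag}(d_{jk})_{k\neq j}$ and $B=\lambda d^{-1/2}A'd^{-1/2}$. Then
\[
\|B\|\le\beta_j,\qquad\lambda\|d^{-1/2}b\|\le\beta_jw_j^{-1/2},\qquad\|d^{-1}\|\le w_j .
\]
For $|E-D_j|\le1/(2w_j)$, the diagonal entries of $(E-D')d^{-1}$ have modulus at least $1/2$. So $(E-D')d^{-1}-iB$ has an inverse of norm at most four. The vector $v=(E-D'-i\lambda A')^{-1}i\lambda b$ therefore satisfies $\|d^{1/2}v\|\le4\beta_jw_j^{-1/2}$.

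The vector $e_j+v$ is an eigenvector if $E-D_j=(i\lambda b)^\dagger v$. The right side is real, continuous in $E$, and of modulus at most $4\beta_j^2/w_j$, so a solution exists. Now write $v=i\lambda(E-D')^{-1}(b+A'v)$. The term containing $A'v$ has norm at most $2w_j^{1/2}\|B\|\|d^{1/2}v\|\le8\beta_j^2$. The other term differs from $iX_j$ by at most $8\beta_j^3$. Normalization changes the vector by $O(\beta_j^2)$. $\square$
\medskip

A good level moves by at most a quarter of the distance to its nearest neighbor. The $\tilde E_j$ are thus distinct and ordered, and $\tilde E_j=E_j$ if every index is good.

\medskip
\emph{Proof of Theorem 1 when $\epsilon_N\to0$.} In all three cases $N\lambda^2\to0$. By (\ref{beta}), every index is good with probability tending to one, and $\|Y\|_{\HS}=o_P(1)$. We condition on $(D,A)$. The leads are then independent, so we consider one of them.

We use a standard consequence of the Gaussian change of variables formula \cite{Ramer}. Let $x$ be a standard Gaussian vector and let $W$ have Lipschitz constant at most $1/2$. After integration by parts, the relative entropy of $x+W(x)$ with respect to $x$ is
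\begin{equation}\label{entropy}
\E\big[\tfrac12|W|^2+\tr\nabla W-\log\det(1+\nabla W)\big]
\le\E\big[\tfrac12|W|^2+\|\nabla W\|_{\HS}^2\big].
\end{equation}
By Pinsker's inequality, this also bounds the square of the total variation distance.

The amplitudes of the lead form the matrix $M^{1/2}GV$, where $G$ is a standard real Gaussian matrix with one row per channel. With $|v|_M^2=v^TMv$,
\begin{equation}\label{xy}
\Gamma_j=|x_j|_M^2+|y_j|_M^2,\qquad x=G\,{\rm Re}\,V,\qquad y=xK,\qquad
K=({\rm Re}\,V)^{-1}{\rm Im}\,V .
\end{equation}
Since ${\rm Re}\,V=1+{\rm Re}\,Y$, the bound (\ref{entropy}) allows us to take $x$ standard Gaussian, at a cost $C\|Y\|_{\HS}$ in total variation. Since $V$ is unitary, $\|K\|\le2$. The column norms $\kappa_j=\|K_j\|$ are at most $2\|X_j\|+C\beta_j^2$.

Let $\tau_j=|y_j|_M/|x_j|_M$, $\bar\tau_j=\min(\tau_j,1)$ and $\Lambda_*=\min(\Lambda,3)$. The vector $y_j-K_{jj}x_j$ is independent of $x_j$, and its components have variance at most $\kappa_j^2$. Therefore
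\begin{equation}\label{tail}
\Prob(\tau_j>\tau)\le C(\kappa_j/\tau)^{\Lambda_*},\qquad
\E\,\bar\tau_j^4\le C\kappa_j^{\Lambda_*}.
\end{equation}

We now absorb the imaginary part into the real part. Choose a $C^1$ function $\chi$ that equals $\sqrt{1+\tau^2}-1$ for $\tau\le\eta$, vanishes for $\tau\ge2\eta$, and satisfies $|\chi|\le C\tau^2$ and $|\chi'|\le C\tau$ with $C$ independent of $\eta$. Put $W_j=\chi(\tau_j)x_j$. Then $|x_j+W_j|_M^2=\Gamma_j$ whenever $\tau_j\le\eta$.

The derivatives of $W_j$ in $x_j$ and in $y_j$ are $O(\tau_j^2)$ and $O(\tau_j)$ respectively, and they vanish for $\tau_j\ge2\eta$. So $W$ has Lipschitz constant at most $1/2$ for a small fixed $\eta$. Also
\[
|W|^2+\|\nabla W\|_{\HS}^2\le C\sum_j\big(|y_j|^2\bar\tau_j^2+\bar\tau_j^4+\kappa_j^2\bar\tau_j^2\big).
\]
By (\ref{tail}), the mean of this sum is at most $C\sum\kappa_j^{\Lambda_*}$, and so is the probability that some $\tau_j$ exceeds $\eta$. By (\ref{q}) and (\ref{beta}), $\sum\kappa_j^{\Lambda_*}=o_P(1)$ in each of the three cases.

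Thus the conditional law of the widths is within $o_P(1)$ of their law at $\lambda=0$, which does not depend on $(D,A)$. The law of the levels is within $o(1)$ of its value at $\lambda=0$ by (\ref{dom}). Hence $\TV\to0$. $\square$

\medskip
\emph{Proof of Theorem 1 when $\epsilon_N\to\infty$.} Along subsequences with $N\lambda^2\to\infty$ the levels suffice. It remains to treat $\Lambda=1$ with $\lambda\log^2N\to0$, and $\Lambda=2$ with $N\lambda^2$ bounded.

We use the principal frame of Refs.~\cite{FKPT,AHW}. Given an eigenvector with axis ratio $r$, its width has the law of $(|x|_M^2+r^2|x'|_M^2)/(1+r^2)$, with $x$ and $x'$ independent standard Gaussian vectors. In every lead, therefore,
\begin{equation}\label{ball}
\Prob(\Gamma\le\delta^2\,|\,H)\le C\delta^\Lambda\min(1,\delta/r)^\Lambda .
\end{equation}
The Gram determinant of the real and imaginary parts of the eigenvector is $r^2/(1+r^2)^2$. Keeping one term of its Cauchy--Binet expansion, we find for good $j<N$ that
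\begin{equation}\label{rlow}
r_j\ge V_{jj}\,|{\rm Im}\,V_{j+1,j}|\ge\tfrac12\big(\lambda|A_{j+1,j}|/s_j-C\beta_j^2\big).
\end{equation}

Let $\Lambda=1$. For a uniformly chosen index $j$, we have $s_j=O_P(1)$ because $\sum s_j=O_P(N)$, and $\beta_j=O_P(\lambda\log N)$ by (\ref{w}). So $j$ is good with probability tending to one, and $1/r_j=O_P(1/\lambda)=o_P(N)$. By (\ref{ball}) and a union bound, for each fixed $R$ the probability that any width is below $(R/N)^2$ tends to zero. At $\lambda=0$ this probability is at least $1-e^{-cR}$ for large $N$. Letting $R$ grow slowly gives the test. For two leads, $\bar\Gamma g_j$ lies between the smaller of the two widths and twice that width, so $\min g_j$ serves equally well.

Let $\Lambda=2$, and use a lead with two channels. Put $\eta=\epsilon_N^{-2/5}$ and $\delta_j=\eta\lambda/(E_{j+1}-E_j)$. Let $J$ be the set of $j$ with $N^{-1/4}\le E_{j+1}-E_j\le N^{-1/8}$. We declare the symmetry conserved if $\Gamma_j\le\delta_j^2$ for some $j\in J$. Note that $\max_J\delta_j\to0$.

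When the symmetry is conserved, these events are independent given the levels and have probabilities at least $c\delta_j^2$. By Lemma 1, $\sum_J\delta_j^2\ge c\eta^2\epsilon_N\to\infty$ with probability tending to one. So one of the events occurs.

When the symmetry is broken, (\ref{beta}) shows that only $O_P(1)$ indices are not good. All but $O_P(1)$ gaps of $H$ therefore have the form $\tilde E_{k+1}-\tilde E_k$ and lie between $s_k/2$ and $3s_k/2$. The exceptional gaps contribute $o_P(1)$ to the conditional probability of the union of the events. By (\ref{ball}) and (\ref{rlow}), the others contribute at most
\[
C\sum_{k:\;s_k\ge N^{-1/4}/2}\frac{\eta^2\lambda^2}{s_k^2}
\left[\min\Big(1,\frac{\eta}{|A_{k+1,k}|}\Big)^2+\frac{\beta_k^2s_k}{\eta\lambda}\right].
\]
The first term in brackets has mean $O(\eta)$, so it contributes $O_P(\eta^3\epsilon_N)=o_P(1)$. The second contributes at most $C\lambda N^{1/4}\sum\beta_k^2=o_P(1)$. $\square$

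\medskip
\emph{Proof of Theorem 2(b).} Now $\lambda\sim t/N$. Writing $\ell_N$ for any fixed power of $\log N$, we have
\begin{equation}\label{small}
\sum_j\big(\kappa_j+\|X_j\|\big)=O_P(1),\qquad
\sum_j\big(\kappa_j^2+\beta_j^2\big)=O_P(\ell_N/N).
\end{equation}
As above we take $x$ in (\ref{xy}) standard Gaussian. Put $z_j={\rm sgn}(x_j)\sqrt{\Gamma_j}$. Let $P$ be the law of $(A,D,x)$ and $Q$ the law of $(A,E,z)$. Discarding $A$ and the signs turns these into the two laws of the data, up to $o(1)$. We first compare $Q$ with $P$ by two changes of variables, and then average over $A$. Lead indices are suppressed.

The first change of variables is $D\mapsto E$, at fixed $O$ and $A$. Its Jacobian matrix has entries $|V_{kj}|^2$. The moduli of the entries of its difference from the identity sum to at most $C\sum\beta_j^2$, so its determinant is $1+o_P(1)$.

This map is injective on the set where $\sum\beta_j^2$ is below a small constant. Indeed, if two points of that set have the same image, their distances $d_{jk}$ agree up to a factor three, by (\ref{pert}). Then $\sum\beta_j^2$ is small on the whole segment between them, and the Jacobian matrix averaged over the segment is invertible. So the two points coincide.

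The density of $D$ given $O$ is proportional to $\Delta(D)e^{-\mathcal U(ODO^T)}$, where $e^{-\mathcal U}$ is the density of $S$. By (\ref{pert}), $\log\Delta$ changes by at most $C\sum w_j|E_j-D_j|\le C\sum\beta_j^2$. Furthermore, $\E\|\nabla\mathcal U\|_{\HS}^2\le CN$, the Hessian of $\mathcal U$ is bounded by $C/N$, and
\[
|E-D|^2\le16\sum_j\beta_j^4/w_j^2=O_P(\lambda^4N\ell_N).
\]
So $\mathcal U$ changes by $O_P(\lambda^2N\ell_N)$. The first map thus preserves the density up to a factor $1+o_P(1)$. This step needs only $N\lambda^2\ell_N\to0$.

The second change of variables is $x\mapsto z$, at fixed $(A,D)$. We now give $\tau_j=y_j/x_j$ its sign. The tail bound in (\ref{tail}) holds for any fixed matrix $K$, and after truncation it gives
\begin{equation}\label{ratio}
\Big(\sum_j (xK)_j^2/x_j^2\Big)^{1/2}=O_P\Big(\sum_j\|K_j\|\Big).
\end{equation}
In particular the Euclidean norm $|\tau|$ is $O_P(1)$.

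Suppose $x$ and $x'$ have the same image. They have the same signs, and $x_j^2-x_j'^2=y_j'^2-y_j^2$. Hence $|x_j-x_j'|\le\max(|\tau_j|,|\tau_j'|)\,|y_j-y_j'|$. The map is therefore injective on the set where $|\tau|\,\|K\|<1$, whose probability tends to one.

From $z_j\,dz_j=x_j(dx_j+\tau_j\,dy_j)$, the Jacobian is
\[
\det\big(1+{\rm diag}(\tau)K^T\big)\prod_j\frac{x_j}{z_j}.
\]
The determinant is $1+o_P(1)$, because the trace norm of ${\rm diag}(\tau)K^T$ is at most $|\tau|\,\|K\|_{\HS}$. The Gaussian density changes by the factor $e^{-|y|^2/2}=1+o_P(1)$. So, after an event of probability $o(1)$ is removed, the density of $Q$ with respect to $P$ at the image point is
\begin{equation}\label{dens}
(1+o(1))\prod_j\frac{z_j}{x_j},\qquad\text{and}\qquad\prod_j\frac{z_j}{x_j}\le e^{|\tau|^2/2}=O_P(1).
\end{equation}

Next we express this density through $(A,E,z)$. Let $\tilde X$ be $X$ with $E$ in place of $D$, and put $\tilde y=z\tilde X$. Then
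\[
y-\tilde y=x(K-\tilde X)+(x-z)\tilde X .
\]
By (\ref{pert}) and (\ref{small}), $\sum_j\|K_j-\tilde X_j\|=o_P(1)$, so (\ref{ratio}) controls the first term. For the second, $|z_j-x_j|\le|y_j|\bar\tau_j$. The Cauchy--Schwarz inequality and (\ref{tail}) bound the conditional mean of $|z-x|^2$ by $C\sum\kappa_j^{5/2}$. Hence $|(x-z)\tilde X|^2=O_P(\ell_NN^{-9/4})$, while $\max_jx_j^{-2}=O_P(N^2)$. Altogether $\sum(y_j-\tilde y_j)^2/x_j^2=o_P(1)$, and so $\sum|y_j^2-\tilde y_j^2|/x_j^2=o_P(1)$.

Since $z_j^2-\tilde y_j^2=x_j^2+y_j^2-\tilde y_j^2$, we may replace the product in (\ref{dens}) by
\[
\tilde{\mathcal L}=\prod_j\omega(\tilde y_j/z_j),\qquad
\omega(\tau)=(1-\tau^2)^{-1/2}\,{\bf 1}_{|\tau|<1}.
\]
This variable is tight under $Q$. Thus, uniformly over events $\mathcal B$,
\begin{equation}\label{Qdom}
Q(\mathcal B)\le\int_{\mathcal B}\min(\tilde{\mathcal L},R)\,dP+\delta_R+o(1),
\qquad\delta_R\to0\ \text{ as }R\to\infty .
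\end{equation}

From here on we work under $P$, where $A$, $E$ and $z$ are independent and $z$ is standard Gaussian. Let $\sigma_j'$ be $\sigma_j$ with the sum restricted to $|k-j|\le m$ and the result capped at $m$. Let $\sigma_j''$ be $\sigma_j$ with the sum restricted to $|k-j|>m$. By (\ref{q}), $\E\sum_j(\sigma_j-\sigma_j'+\sigma_j'')\le CNm^{-1/2}$. None of these three variables depends on $z_j$. So, with probability $1-O(m^{-1/4})$,
\begin{equation}\label{trunc}
\lambda(\sigma_j-\sigma_j'+\sigma_j'')/|z_j|\le m^{-1/4}\quad\text{for all }j .
\end{equation}

Given $E$, the variables $u_j'=|z_j|/(\lambda\sigma_j')$ have range of dependence $2m$. The event $u_j'\le R'$ forces $|z_j|\le\lambda mR'$. The probability that two such events, in the same or in different leads, occur at indices within $2m$ of each other is therefore $O(N\lambda^2)=o(1)$. By the Poisson approximation for locally dependent events \cite{AGG}, the $u_j'$ converge to a Poisson process. Its constant intensity is the limit of $n\sqrt{2/\pi}\,\lambda\sum_j\E(\sigma_j'|E)$, which exists by (\ref{lln}). Let $m\to\infty$, and use (\ref{trunc}) and $\int\varrho^2dx=8/3$. The $u_j$ then converge to a Poisson process of intensity
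\[
nt\,\sqrt{\frac2\pi}\;\frac{8}{3\pi}\,\langle\hat\sigma\rangle=\frac{16}9\,nt .
\]

Given $(E,z)$, the variables $\xi_j=\tilde y_j/(\lambda\sigma_j)$ are jointly Gaussian with unit variances, and $|\tilde y_j/z_j|=|\xi_j|/u_j$. Two of them with indices $j\ne k$ share only the variable $A_{jk}$. If $u_j\le R'$ and $|j-k|>m$, then on the event (\ref{trunc}) their correlation is at most $\sigma_j''/\sigma_j\le R'm^{-1/4}$. The points $u_j\le R'$ are tight in number, and we have just seen that their indices are well separated. The attached $\xi_j$ therefore become independent in total variation.

The mean density of the $u_j$ is at most $C\lambda\sum\E\sigma_j\le C$. So $\E\sum_{u_j>R'}(1+\xi_j^2)/u_j^2\le C/R'$. Since $f(u)=1+O(u^{-2})$, the factors with $u_j>R'$ are negligible in both $\tilde{\mathcal L}$ and $\mathcal L_N$ as $R'\to\infty$. In particular $\mathcal L_N$ converges in law to $L$. For a standard Gaussian $\xi$, the substitution $\xi=u\sin\vartheta$ gives $\E\,\omega(\xi/u)=f(u)$. By Jensen's inequality we conclude that
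\[
\E\big(\min(\tilde{\mathcal L},R)\,\big|\,E,z\big)\le\min(\mathcal L_N,R)+o_P(1).
\]
Thus (\ref{Qdom}) holds with $\mathcal L_N$ in place of $\tilde{\mathcal L}$ for all events determined by the data.

Finally, $\int_0^{R'}f\,du=\E\sqrt{(R'^2-\xi^2)_+}\le R'$. The exponential formula for Poisson processes and Fatou's lemma give $\E L\le1$. So the measure $\min(\mathcal L_N,R)P$ has mass at most $1+o(1)$, and on the data it dominates the probability measure $Q$ up to $\delta_R+o(1)$. The two measures therefore differ in norm by at most $2\delta_R+o(1)$. Letting $R\to\infty$ proves both assertions. $\square$

\medskip
\emph{Proof of Theorem 3.} The proof of Theorem 2(b) used only three properties of $S$. These are the law of large numbers (\ref{lln}), the two bounds on $\mathcal U$, and the first two estimates in (\ref{gaps}), where the second may carry any power of $\log N$. The first property has been noted above, and the second follows from the hypotheses on $U$. For the third it suffices to prove
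\begin{equation}\label{rep}
\E\,\#\{j:s_j\le\eta\}\le CN\eta^2\log(2/\eta),\qquad0<\eta\le1 .
\end{equation}

Put $v_j=\sum_{k\ne j}(D_j-D_k)/(d_{jk}^2+\eta^2)$. Integration by parts against $\Delta(D)e^{-\mathcal U(ODO^T)}$ gives
\[
\E\Big[\sum_j\partial_jv_j+\sum_{j<k}\frac{v_j-v_k}{D_j-D_k}\Big]
=\E\sum_jv_j\,\partial_j\mathcal U\le C\Big(N\,\E\sum_jv_j^2\Big)^{1/2}.
\]
For a triple of levels, let $\Sigma$ be the sum of its three $d^2$ and $\Pi$ the product of its three $d^2+\eta^2$. Collecting terms by pairs and triples, the left side equals $T_2+T_3$, where
\[
T_2=\E\sum_{j<k}\frac{4\eta^2}{(d_{jk}^2+\eta^2)^2},\qquad
T_3=\E\sum_{j<k<l}\frac{3\eta^4+\eta^2\Sigma/2}{\Pi}.
\]
Let $\Phi(\eta)=\E\sum_{j<k}(d_{jk}^2+\eta^2)^{-1}$. Each triple contributes $\eta^2\Sigma/\Pi$ to $\sum v_j^2$, so $\E\sum v_j^2\le2\Phi+2T_3$. It follows that
\begin{equation}\label{loop}
T_2+T_3\le C\big(N+\sqrt{N\Phi}\big).
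\end{equation}

At $\eta=1$, the Cauchy--Schwarz inequality and an expansion of the square give
\[
\frac{4\Phi(1)^2}{N}\le\E\sum_j\Big(\sum_{k\ne j}\frac1{1+d_{jk}^2}\Big)^2\le4(T_2+T_3).
\]
With (\ref{loop}) this gives $\Phi(1)\le CN$. Since $-\eta\Phi'(\eta)=T_2/2$, integrating (\ref{loop}) yields $\Phi\le CN\log^2(2/\eta)$. Hence $T_2\le CN\log(2/\eta)$. Every gap below $\eta$ contributes at least $\eta^{-2}$ to the sum in $T_2$, which proves (\ref{rep}).

The assertion about the levels alone follows from the first change of variables above, which needed only $N\lambda^2\ell_N\to0$. $\square$
\medskip

In conclusion, $N$ resonances of the transition ensemble reveal a violation of time-reversal symmetry down to $\lambda\sim N^{-1}$ if their widths are measured through a one-channel lead. Their positions reveal it only down to $N^{-1/2}$, however they are analyzed. When the narrowest lead has two channels, the gain from the widths falls to a factor $\sqrt{\log N}$. With three or more channels the widths do not change the order of the threshold. These statements concern exact data on the whole spectrum, and the one-channel test must resolve peaks of order $N^{-2}$ times the mean height. We have not treated measurement noise, windows of $o(N)$ resonances, or the exact limiting error for multichannel leads.

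\end{document}
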